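# Scale-Expanded Accelerated Expectation Maximization for One-Bit MIMO-OFDM Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao, Ma, Liu and Huang proved that accelerated expectation maximization (EM) for one-bit MIMO-OFDM detection has objective error at most $2R^2/(k+1)^2$ after $k$ steps. Here $R$ is the initial distance to the solution, in a metric whose square scales with the SNR. We improve this bound by a rank-one change of the EM surrogate, assuming exact M-steps.

For any channel and any nonnegative convex penalty, we give a bound that contains the cube of an instance-dependent curvature parameter. We then estimate this parameter for Rayleigh channels that are independent across antennas. We assume that the transmitted energy is spread over time, and we cover the usual Gaussian and box penalties. With $M$ antennas, $N$ users and SNR $\beta^2$, the error is at most $(1/\beta+N/M)^3R^2/k^2$ times an overhead factor, provided that $\beta$, $M/N$ and $k$ exceed that factor. The overhead is polynomial in four quantities: the logarithm of the problem size, the ratio of OFDM size to channel length, the condition number of the tap covariance, and the inverse failure probability.

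If $M/(N\beta)$ also exceeds the overhead, convergence is linear at a rate that does not depend on the SNR. On the same instances, EM and accelerated EM started at zero need at least $\beta^3$ and $\beta^{3/2}$ steps, respectively, up to the overhead.

## 1 Introduction

One-bit analog-to-digital converters make large antenna arrays cheaper, but they complicate detection. In an OFDM system, the quantizer couples all the subcarriers, and the likelihood must be optimized over a whole block of symbols at once. Practical detectors therefore use iterations built from fast Fourier transforms (FFTs), such as EM [2] and the proximal gradient method [3].

### 1.1 The Problem of Interest: Convergence at High SNR

Shao, Ma, Liu and Huang [1] analyzed EM for one-bit MIMO-OFDM detection (OMOD). They recognized EM as a proximal gradient method in a channel-dependent metric. This gave them the error bound $R^2/k$ for EM and $2R^2/(k+1)^2$ for an accelerated version (AEM).

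Both bounds deteriorate as the SNR grows, and so do the iteration counts in their experiments. Their remedy is to inflate the noise variance, which changes the problem and costs detection accuracy. We ask whether the original problem can be solved faster with steps of the same kind.

### 1.2 This Work

The EM surrogate overestimates the curvature of the likelihood at high SNR, most severely in the direction that rescales the iterate. We use surrogates with curvature $\rho^3$ in this direction and $\rho$ in all others, and we find $\rho$ by backtracking. The value $\rho=1$ gives EM. All results assume exact M-steps, as in the main bounds of [1].

1. **Arbitrary channels.** One round of the method satisfies the bound of [1]. For nonnegative penalties it also satisfies a bound with a factor $\bar\rho^{\,3}$, where $\bar\rho\le 1$ is determined by a sublevel set of the negative log-likelihood. Backtracking costs a logarithmic factor in steps (Proposition 1).
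2. **Rayleigh channels.** Under Assumptions A1–A3 below, and when $\beta$, $M/N$ and $k$ exceed the overhead, the bound of [1] improves by the factor $(1/\beta+N/M)^3$, up to the overhead. If $M/(N\beta)$ also exceeds the overhead, convergence is linear at an SNR-independent rate (Proposition 2, the main result).
3. **Separation.** On the same instances, EM and AEM started at zero need polynomially many steps in $(1/\beta+N/M)^{-1}$, up to the overhead (Proposition 3). The gain therefore does not come from slack in the earlier analysis.

The overhead is polylogarithmic when the channel length is a fixed fraction of the OFDM size and the tap condition number and failure probability are fixed. Its exponent is not optimized, so Proposition 2 is a scaling law and not a numerical prediction.

### 1.3 Related Works

AEM is FISTA [4] in the EM metric. OptISTA [5], run in that metric, improves the bound to $R^2/(k+1)^2$. Its exact rate is optimal for general smooth convex objectives under gradient and proximal oracles. A gain in order must therefore use the structure of the likelihood.

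Freeing the scale in order to speed up EM is the idea of parameter expansion, due to Liu, Rubin and Wu [6]; see [7] for penalized logistic regression. The closest algorithm to ours is Erdogdu's Newton–Stein method [8], which also corrects a covariance matrix by a rank-one term along the iterate. Its analysis assumes independent rows and a smooth objective.

For logistic regression with independent Gaussian rows, the curvatures $\beta^{-1}$ and $\beta^{-3}$ are known [9], [10]. Our use of measurements near the decision boundary, and of localization by convexity, follows that literature. In the same model, Chen and Mazumdar [11] prove that gradient descent contracts to the statistical error with factor $1-c\beta^{-3}$. With a large step they obtain $1-c\beta^{-2}$ locally. Both results need at least $\beta^6$ samples per unknown. Matsumoto and Mazumdar [12] estimate the direction quickly, but do not minimize the likelihood objective. Chak, Rico and Zanella [13] bound the probit condition number at fixed signal strength. These results do not cover OFDM, where all measurements of an antenna share a few channel taps.

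Bounding curvature by the loss appears in [14], and acceleration under such non-uniform smoothness is studied in [15], [16]. Backtracking, restarting and continuation are classical devices.

### 1.4 Organization and Notations

Section 2 reviews OMOD and EM. Section 3 states the method and the results, Section 4 discusses implementation, and Section 5 concludes. Proofs are in the Appendix.

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbb Rx$ for the span of $x$.

## 2 A Review of OMOD and EM

### 2.1 Model and Formulation

There are $N$ users, $M$ antennas and $W$ subcarriers. Each user transmits the unitary inverse DFT of its $W$ symbols. Each antenna receives the sum of these signals, circularly convolved with channels of $W'$ taps. In real coordinates, with $m=2MW$ and $n=2NW$,
$$
y=\operatorname{sgn}(A\theta^\circ+\varepsilon),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),
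$$
where $A\in\mathbb R^{m\times n}$ has rows $a_i^\top$ and $\theta^\circ$ is the symbol vector.

Let $B=\sigma^{-1}\operatorname{Diag}(y)A$, with rows $b_i^\top$. The problem is
$$
\min_\theta F(\theta):=f(\theta)+h(\theta),\qquad f(\theta)=\sum_{i=1}^m\ell(b_i^\top\theta),\qquad \ell=-\log\Phi. \tag{1}
$$
The penalty $h$ is proper, lower semicontinuous and convex. As in [1], we assume a minimizer $\theta^\star$, and we write $F^\star=F(\theta^\star)$.

For QAM levels $\{\pm1,\dots,\pm(2D-1)\}$ there are two standard penalties:

- **GMAP:** $h(\theta)=\lambda\|\theta\|^2/2$ with $\lambda=3/(4D^2-1)$.
- **Box:** the indicator of $[-(2D-1),2D-1]^n$.

Put $\psi=\phi/\Phi=-\ell'$. Then $\ell''(z)=\psi(z)(z+\psi(z))\in(0,1)$ [17], so $0\preceq\nabla^2f\preceq B^\top B$.

### 2.2 Existing Convergence Results

The EM surrogate is
$$
g(\theta|\vartheta)=f(\vartheta)+\langle\nabla f(\vartheta),\theta-\vartheta\rangle+\tfrac12\|B(\theta-\vartheta)\|^2 .
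$$
AEM starts from $\vartheta^0=\theta^0$ and iterates
$$
\theta^{k+1}\in\arg\min_\theta\ g(\theta|\vartheta^k)+h(\theta),\qquad
\vartheta^{k+1}=\theta^{k+1}+\frac{t_k-1}{t_{k+1}}(\theta^{k+1}-\theta^k), \tag{2}
$$
with $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. EM uses $\vartheta^k=\theta^k$.

**Fact 1** ([1, Propositions 2 and 4]). *Let $R=\|B(\theta^0-\theta^\star)\|$. Then $F(\theta^k)-F^\star$ is at most $R^2/k$ for EM and at most $2R^2/(k+1)^2$ for AEM.*

## 3 Convergence Analysis

### 3.1 The Scale-Expanded Surrogate

Fix an anchor $x$, and let $P$ be the orthogonal projector onto $\mathbb RBx$. For $0<\rho\le1$ define
$$
\|v\|_\rho^2=\rho\|(I-P)Bv\|^2+\rho^3\|PBv\|^2,
$$
$$
g_\rho(\theta|\vartheta)=f(\vartheta)+\langle\nabla f(\vartheta),\theta-\vartheta\rangle+\tfrac12\|\theta-\vartheta\|_\rho^2 .
$$
We assume that the M-steps have solutions, which is automatic when $B$ has full column rank. The method has two integer parameters, $K\ge1$ and $J\ge0$. Write $p_j=2^{-j}$.

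> **Round$(x,h)$.** For $\rho=p_J,2p_J,\dots,1$, run $K$ steps of (2) from $\theta^0=x$, with $g_\rho$ in place of $g$. After each step, test whether
> $$f(\theta^{k+1})\le g_\rho(\theta^{k+1}|\vartheta^k).$$
> If a test fails, abandon the run and try the next $\rho$. Return $\theta^K$ from the first run that passes all its tests.

Since $g_1=g\ge f$, a round ends within $(J+1)K$ steps.

### 3.2 Arbitrary Channels

For $s>0$, let $\kappa(s)$ be the least $\kappa\ge0$ such that all $\theta,\theta'\in\{f\le s\}$ satisfy
$$
\nabla^2f(\theta)\preceq\kappa B^\top B,\qquad
\theta^\top\nabla^2f(\theta)\theta\le\kappa^3\|B\theta\|^2,\qquad
\operatorname{dist}(B\theta',\mathbb RB\theta)\le\kappa\|B\theta'\|. \tag{3}
$$
The value $1$ always satisfies (3), so $\kappa(s)\le1$. The method does not need to know $\kappa$.

**Proposition 1.** *Let $x\in\operatorname{dom}h$ and $x^+=\mathrm{Round}(x,h)$, and let $\rho$ be the accepted value.*

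*(a) We have $F(x^+)\le F(x)$. For every $u\in\operatorname{dom}h$,*
$$
F(x^+)-F(u)\le\frac{2\|x-u\|_\rho^2}{(K+1)^2}\le\frac{2\|B(x-u)\|^2}{(K+1)^2}.
$$

*(b) Suppose $h\ge0$ and $s\ge16F(x)$. Then $\rho\le\bar\rho:=\min\{1,\max\{p_J,4\kappa(s)\}\}$. For every $u\in\operatorname{dom}h$ with $f(u)\le s$,*
$$
F(x^+)-F(u)\le\frac{2\bar\rho^{\,3}\left(\|Bu\|^2+\|B(x-u)\|^2\right)}{(K+1)^2}.
$$

*(c) Suppose $h\ge0$, $0\in\operatorname{dom}h$, and $x$ is the $K$th AEM iterate from zero. Put $R=\|B\theta^\star\|$ and $s=16F^\star+32R^2/(K+1)^2$. Then, with $\bar\rho$ as in (b),*
$$
F(x^+)-F^\star\le\min\{1,2\bar\rho^{\,3}\}\,\frac{2R^2}{(K+1)^2}.
$$

The proof is in Appendix A. Part (a) is the FISTA estimate in a new metric. Parts (b) and (c) show what the metric gains. The next question is how small $\kappa$ is in OMOD.

### 3.3 Rayleigh Channels

Let $2\le W'\le W$ and $\nu=W/W'$. We make three assumptions.

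- **A1 (channel).** The vector of the $NW'$ taps of each antenna is $\mathcal{CN}(0,2\nu\Sigma)$, with $I\preceq\Sigma\preceq\chi I$. These vectors are independent across antennas and independent of the noise.
- **A2 (symbols).** The vector $\theta^\circ\neq0$ is fixed. Any $\lfloor W'/2\rfloor$ cyclically consecutive time samples, summed over the users, carry energy at least $\|\theta^\circ\|^2/(8\nu)$.
- **A3 (penalty).** We have $h\ge0$, $h(0)=0$ and $h(\theta^\circ)\le2n$.

A1 allows unequal user powers and correlated taps. Its factor $2\nu$ is a normalization that can be absorbed in $\sigma$.

For independent uniform QAM symbols, A2 fails with probability at most $2(W+1)e^{-c'NW'}$, with $c'>0$ absolute. Indeed, the Hanson–Wright inequality [18] shows that, outside this probability, each such block has at least $3/4$ of its mean energy and the total is at most twice its mean. Both GMAP and box satisfy A3.

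Let $\beta=\|\theta^\circ\|/\sigma$. The average received SNR per sample lies between $\beta^2$ and $\chi\beta^2$. Choose $J$ so that
$$
\frac1\beta+\frac NM\le p_J\le4\Big(\frac1\beta+\frac NM\Big). \tag{4}
$$
This requires knowing $\beta$ only within a factor of two.

> **Scale-expanded EM.** Set $x^0=0$. For $j=1,\dots,J$, let
> $$x^j=\mathrm{Round}\big(x^{j-1},\,h+\tfrac12p_j^3\|B\cdot\|^2\big).$$
> For $j>J$, let $x^j=\mathrm{Round}(x^{j-1},h)$.

The extra penalty is used only in the first $J$ rounds. Later rounds work on (1) itself. Computing $x^j$ takes at most $j(J+1)K$ steps, and $J\le\log_2(M/N)$.

For a failure probability $\eta\in(0,1/2]$, define
$$
\omega=\frac{\chi\nu\log m}{\eta}.
$$
The overhead mentioned above is a fixed power of $\omega$.

**Proposition 2 (main result).** *There is an absolute constant $c$ with the following property. Assume A1–A3 and (4), and suppose $p_J\le\omega^{-c}$ and $K\ge\omega^c$. With probability at least $1-\eta$, the following hold.*

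*(a) We have $F(x^J)\le\omega^cp_Jm$ and*
$$
F(x^{J+1})-F^\star\le\omega^c\Big(\frac1\beta+\frac NM\Big)^3\frac{\|B\theta^\star\|^2}{K^2}.
$$

*(b) If in addition $M\ge\omega^cN\beta$, then*
$$
F(x^{J+i})-F^\star\le mK^{-i}\qquad\text{for all } i\ge0 .
$$

The proof is in Appendices B and C.

Part (a) puts no upper limit on the SNR and allows linearly separable data. It uses at most $(J+1)^2K$ steps, and the factor $(J+1)^2$ can be absorbed in the overhead. As an example, take the box penalty, a fixed constellation and $\beta\le M/N$. Up to the overhead, the bound falls from $m\beta^2/k^2$ in Fact 1 to $m/(\beta k^2)$.

In part (b), the choice $K=\lceil\omega^c\rceil$ gives accuracy $\epsilon$ in $\omega^{O(1)}\log(2+m/\epsilon)$ steps. Up to the overhead, the condition $M\gg N\beta$ matches the existence threshold of the unpenalized estimator in Gaussian logistic regression [10].

### 3.4 Insight Behind the Results

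A measurement has appreciable curvature only if its margin $b_i^\top\theta$ is not large. On $\{f\le pm\}$, about $pm$ measurements are of this kind, which suggests relative curvature $p$. Their margins are of order one, while a typical margin is of order $1/p$. Rescaling $\theta$ therefore moves them less than it moves the others, and the curvature along $\theta$ gains a further factor $p^2$.

The sublevel set also has angular width about $p$. Hence one anchor serves for a whole round.

The difficulty is to prove these statements uniformly in $\theta$ when the rows of $A$ are dependent. Appendix B combines a decomposition over subcarriers, concentration over antennas, and an inequality that links overlapping time windows.

### 3.5 Slow Convergence of EM and AEM

**Proposition 3.** *Work under the assumptions and on the event of Proposition 2, with $c$ large enough. Let $\theta^k$ be the EM or AEM iterates from zero. If $F(\theta^k)\le F(x^J)+p_Jm$, then*
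$$
k\ge\omega^{-c}p_J^{-3}\quad\text{for EM},\qquad k\ge\omega^{-c}p_J^{-3/2}\quad\text{for AEM}.
$$
*In particular, these bounds hold whenever $F(\theta^k)-F^\star\le p_Jm$.*

The proof is in Appendix D. In the range of Proposition 2(b), the bounds are $\mathrm{SNR}^{3/2}$ and $\mathrm{SNR}^{3/4}$, up to the overhead. Scale-expanded EM reaches the same accuracy in $\omega^{O(1)}$ steps.

A lower bound of order $\mathrm{SNR}^{1/2}$ for EM, under a distance criterion, is stated in [1, Proposition 3]. Its proof uses $\psi<1$, which fails for sufficiently negative arguments because $\psi(z)>-z$. We do not use that result.

## 4 Implementation for OMOD

The E-step is unchanged, and each test needs one more evaluation of $f$.

For the M-step, let $\rho<1$, $Bx\neq0$ and $\bar x=x/\|Bx\|$. Then
$$
\|v\|_\rho^2=\min_{\alpha\in\mathbb R}\ \rho\|B(v-\alpha\bar x)\|^2+\frac{\rho^3}{1-\rho^2}\,\alpha^2 . \tag{5}
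$$
For fixed $\alpha$, the M-step is a penalized least-squares problem in $A$, with or without the extra penalty. For GMAP and box it decouples over subcarriers, as in [1]. A convex problem in the scalar $\alpha$ remains. For GMAP, the Sherman–Morrison formula solves the whole M-step in closed form.

For the box, a variant has an exact and cheap M-step. Replace $B$ by $G=\|B\|I$ in the definitions of $P$ and $\|\cdot\|_\rho$, in the extra penalty, and in (3), leaving $f$ unchanged. Proposition 2 remains valid. In these places its proof uses only $\nabla^2f\preceq G^\top G$ and the equivalence of $\|Gv\|$ with $\sqrt m\|v\|/\sigma$, which is (E1) below.

The minimizer for fixed $\alpha$ is now a clipped affine function of $\alpha$. The scalar problem has a monotone piecewise linear derivative with at most $2n$ breakpoints, so sorting solves it exactly, as in [19]. A full step then costs $O(MW(\log W+N))$ arithmetic operations and $O(m)$ evaluations of $\phi$, $\Phi$ and $\log$. This is the order of the E-step in [1].

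## 5 Conclusion

A rank-one change of the EM surrogate gives a bound that adapts to the curvature of the one-bit likelihood. Under A1–A3, and when $\beta$, $M/N$ and the step count exceed the overhead, it improves the AEM bound by the factor $(1/\beta+N/M)^3$, up to the overhead. With enough antennas it converges linearly at an SNR-independent rate.

The analysis does not cover correlation across antennas, and we report no simulations. It remains open whether the dependence on $W/W'$ can be removed, and whether an SNR-independent linear rate is attainable when $\beta\gg M/N$.

# Appendix

## A Proof of Proposition 1

### A.1 Part (a)

This is the argument of [4]. Suppose step $k$ passes its test. Optimality in the M-step and convexity of $f$ give, for every $w\in\operatorname{dom}h$,
$$
\begin{aligned}
F(\theta^{k+1})&\le g_\rho(w|\vartheta^k)+h(w)-\tfrac12\|w-\theta^{k+1}\|_\rho^2\\
&\le F(w)+\tfrac12\|w-\vartheta^k\|_\rho^2-\tfrac12\|w-\theta^{k+1}\|_\rho^2 .
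\end{aligned} \tag{6}
$$

Take $w=\theta^k$. The extrapolation coefficients lie in $[0,1]$, so induction gives
$$
F(\theta^k)+\tfrac12\|\vartheta^k-\theta^k\|_\rho^2\le F(x) \tag{7}
$$
whenever the first $k$ steps pass. In particular, $F(x^+)\le F(x)$.

Next put $z^0=x$ and $z^{k+1}=t_k\theta^{k+1}-(t_k-1)\theta^k$, and take $w=(1-1/t_k)\theta^k+u/t_k$. Then
$$
w-\vartheta^k=(u-z^k)/t_k,\qquad w-\theta^{k+1}=(u-z^{k+1})/t_k .
$$
Multiply (6) by $t_k^2$, use convexity of $F$ and $t_k^2-t_k=t_{k-1}^2$, and sum. For $k\ge1$ this gives
$$
t_{k-1}^2\big(F(\theta^k)-F(u)\big)+\tfrac12\|z^k-u\|_\rho^2\le\tfrac12\|x-u\|_\rho^2 . \tag{8}
$$
Since $(k+1)/2\le t_{k-1}\le k$, part (a) follows. We also note that $\theta^k$ is a convex combination of $z^1,\dots,z^k$.

### A.2 Part (b)

Write $\kappa=\kappa(s)$ and $\Omega=\{f\le s\}$. We show that every run with $\rho\ge2\kappa$ passes. This implies $\rho\le\bar\rho$ for the accepted value.

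*Step 1: curvature.* Fix $\theta\in\Omega$ and put $\|v\|_H^2=v^\top\nabla^2f(\theta)v$. Since $x\in\Omega$, projecting $Bx$ onto $\mathbb RB\theta$ gives $x=\alpha\theta+w$ with $|\alpha|\|B\theta\|\le\|Bx\|$ and $\|Bw\|\le\kappa\|Bx\|$. By (3), $\|x\|_H\le2\kappa^{3/2}\|Bx\|$.

Any $v$ can be written as $\alpha'x+v'$ with $Bv'=(I-P)Bv$. Therefore
$$
\|v\|_H\le\kappa^{1/2}\|(I-P)Bv\|+2\kappa^{3/2}\|PBv\|
\le\Big(\frac\kappa\rho+\frac{4\kappa^3}{\rho^3}\Big)^{1/2}\|v\|_\rho\le\|v\|_\rho . \tag{9}
$$

*Step 2: gradient.* Let $\theta\in\Omega$ and suppose $a=-\langle\nabla f(\theta),v\rangle>0$. Then $Bv\ne0$, so $b=\|v\|_\rho^2>0$. The ray $\theta+tv$ stays in $\Omega$ as long as $f$ decreases along it. By (9), the derivative along the ray is therefore at most $-a+bt$ on $[0,a/b]$. Since $f\ge0$, we get $a^2/(2b)\le f(\theta)$. Hence
$$
|\langle\nabla f(\theta),v\rangle|\le\sqrt{2f(\theta)}\,\|v\|_\rho\qquad(\theta\in\Omega). \tag{10}
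$$
Thus $\sqrt f$ is $2^{-1/2}$-Lipschitz on the convex set $\Omega$. By continuity, the segment $[\theta,\theta+v]$ lies in $\Omega$ whenever
$$
\sqrt{f(\theta)}+\|v\|_\rho/\sqrt2<\sqrt s . \tag{11}
$$

*Step 3: induction.* Suppose the first $k$ steps pass. By (7), $h\ge0$ and Cauchy–Schwarz,
$$
\sqrt{f(\theta^k)}+\|\vartheta^k-\theta^k\|_\rho/\sqrt2\le\sqrt{2F(x)} .
$$
Step 2 then gives $f(\vartheta^k)\le2F(x)$.

Let $d=\|\theta^{k+1}-\vartheta^k\|_\rho/\sqrt2$. Using (10), optimality of $\theta^{k+1}$, convexity of $f$ and (7), in that order,
$$
\big(d-\sqrt{f(\vartheta^k)}\big)^2\le g_\rho(\theta^{k+1}|\vartheta^k)\le g_\rho(\theta^k|\vartheta^k)+h(\theta^k)\le F(x).
$$
Consequently $\sqrt{f(\vartheta^k)}+d\le(1+2\sqrt2)\sqrt{F(x)}<\sqrt s$. By (11), the segment $[\vartheta^k,\theta^{k+1}]$ lies in $\Omega$. Taylor's formula and (9) show that the next test passes.

Finally, for $u\in\Omega$, (3) gives $\|(I-P)B(x-u)\|=\operatorname{dist}(Bu,\mathbb RBx)\le\kappa\|Bu\|$. Since $\kappa\le\bar\rho$, we have
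$$
\|x-u\|_\rho^2\le\bar\rho^{\,3}\big(\|Bu\|^2+\|B(x-u)\|^2\big).
$$
Now apply part (a).

### A.3 Part (c)

Apply (8) to AEM with $u=\theta^\star$. It gives $F(x)\le F^\star+2R^2/(K+1)^2$. It also gives $\|B(z^k-\theta^\star)\|\le R$ for every $k$, and hence $\|B(x-\theta^\star)\|\le R$. Parts (a) and (b) with $u=\theta^\star$ finish the proof. ∎

## B Properties of the Rayleigh Model

From now on, $a\lesssim b$ means $a\le\omega^Cb$ for an absolute constant $C$. Since $\omega\ge2$, this absorbs absolute constants and fixed powers of $\chi$, $\nu$, $\log m$ and $1/\eta$. The constant $c$ of Proposition 2 is chosen last, and no hidden exponent depends on it.

We use three standard facts.

- An $M\times N$ matrix with independent $\mathcal{CN}(0,1)$ entries has all singular values in $[\sqrt M/2,2\sqrt M]$ with probability at least $1-2e^{-c'M}$, if $M/N$ exceeds an absolute constant [20].
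- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(2L^2)}$ [20].
- Let $0\preceq X_r\preceq LI$ be independent $n\times n$ matrices with $\sum_r\mathbb EX_r\succeq\mu I$. Then $\sum_rX_r\succeq\mu I/2$ with probability at least $1-ne^{-\mu/(8L)}$ (matrix Chernoff [21]).

Set
$$
e=\theta^\circ/\|\theta^\circ\|,\qquad v_\perp=v-\langle e,v\rangle e,\qquad \xi_i=a_i^\top e,\qquad u^j=\sigma e/p_j,
$$
$$
S_\delta=\{i:|\xi_i|\le\delta\},\qquad |v|_\delta^2=\|v_\perp\|^2+\delta^2\langle e,v\rangle^2 .
$$

Let $\Pi_t$ be the orthogonal projector that keeps the time samples $t-W'+1,\dots,t$ (mod $W$) of all users. Its trace is $n/\nu$, and its average over $t$ is $I/\nu$. Each time $t$ has $2M$ rows. By A1, a row $a_i$ at time $t$ is centered Gaussian with covariance $\Sigma_i$ satisfying
$$
\nu\Pi_t\preceq\Sigma_i\preceq\chi\nu\Pi_t .
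$$
By A2, $\operatorname{Var}\xi_i\in[1/8,\chi\nu]$. So the density of $\xi_i$ is $\lesssim1$ everywhere and $\gtrsim1$ on $[-1,1]$.

### B.1 Overlapping Windows

**Lemma 1.** *Let $d_t=\min_\alpha\|\Pi_t(v-\alpha e)\|$. Then $\|v_\perp\|^2\lesssim W^{-1}\sum_td_t^2$.*

*Proof.* Let $\alpha_t$ attain the minimum, and put $b=\lfloor W'/2\rfloor$. The windows at $t$ and $t+b$ share at least $b$ consecutive samples. By A2,
$$
|\alpha_t-\alpha_{t+b}|\le\sqrt{8\nu}\,(d_t+d_{t+b}).
$$
The windows at $t+kb$, for $0\le k<\lceil W/b\rceil\le4\nu$, cover all samples. Therefore
$$
\|v_\perp\|\le\|v-\alpha_te\|\le\sum_k\big(d_{t+kb}+|\alpha_{t+kb}-\alpha_t|\big)\lesssim\sum_kd_{t+kb}.
$$
Square and average over $t$. ∎

### B.2 The Good Event

**Lemma 2.** *There is an absolute $c_1$ such that, if $p_J\le\omega^{-c_1}$, the following hold for all $v$ with probability at least $1-\eta$.*

**(E1)** *$m\|v\|^2\lesssim\|Av\|^2\lesssim m\|v\|^2$.*

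**(E2)** *The $n$ largest of the numbers $(a_i^\top v)^2$ have sum $\lesssim n\|v\|^2$. Consequently, each of the others is $\lesssim\|v\|^2$.*

**(E3)** *For every $\delta\in[\omega^{c_1}n/m,1]$ that is a power of two or equals $1/\beta$,*
$$
|S_\delta|\lesssim\delta m,\qquad
\sum_{i\in S_\delta}(a_i^\top v)^2\gtrsim\delta m|v|_\delta^2,\qquad
\Big|\sum_{i\in S_\delta}y_ia_i^\top v\Big|\lesssim\big(\delta^2m+\sqrt{\delta mn}\big)\|v\| .
$$

**(E4)** *$f(u^j)\lesssim p_jm$ for $0\le j\le J$.*

**(E5)** *With $\delta=1/\beta$, $|\langle\nabla f(\theta^\circ),v\rangle|\lesssim\sqrt{\delta mn}\,|v|_\delta/\sigma$.*

*Proof.* There are $O(\log m)$ events. We allow each a failure probability of $\eta/(C\log m)$, whose reciprocal is $\lesssim1$. Markov's inequality therefore costs only a hidden factor.

*(E1).* Let $A_r$ be the block of $2W$ rows of antenna $r$. Let $\check h_{r,w}\in\mathbb C^N$ be its frequency response at subcarrier $w$, and let $v_w\in\mathbb C^N$ be the corresponding part of $v$. Then
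$$
\|A_rv\|^2=\sum_w|\check h_{r,w}^\top v_w|^2 . \tag{12}
$$
For fixed $w$, the vectors $\check h_{r,w}$ are independent circular Gaussian vectors. Their common covariance lies between $2WI$ and $2\chi WI$. The singular value bound and a union bound over $w$ give (E1).

Also, $\|A_r\|=\max_w\|\check h_{r,w}\|$. Chi-square tail bounds give a deterministic $T\lesssim n$ such that
$$
\mathbb E\big[(\|A_r\|^2+2W)\,\mathbf 1\{\|A_r\|^2>T\}\big]\le m^{-3}. \tag{13}
$$

*(E2).* Let $\|z\|_{[n]}$ be the Euclidean norm of the $n$ largest entries of $z$ in magnitude. This is a norm, and it is at most $\|z\|$. For fixed $v$ with $\|v\|\le1$,
$$
\mathbb E\|Av\|_{[n]}\le\sqrt n\ \mathbb E\max_i|a_i^\top v|\lesssim\sqrt n .
$$

Fix a power of two $q\le W$ and a set of $q$ subcarriers. Let $V$ consist of the vectors supported there with $\max_w\|v_w\|\le q^{-1/2}$. For $v\in V$, (12) and Parseval's identity show that $\|Av\|_{[n]}$ is $\sqrt{\chi\nu W/q}$-Lipschitz in the standard Gaussian vector that generates the taps. A deviation $\tau$ thus has probability at most $\exp(-q\tau^2/(2\chi\nu W))$.

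The set $V$ is the unit ball of a norm in dimension $2Nq$. It has a $1/2$-net, in that norm, of at most $5^{2Nq}$ points, and the supremum over $V$ is at most twice the maximum over the net. There are at most $W^q$ supports. A union bound over all nets therefore succeeds with some $\tau\lesssim\sqrt{NW}$. Hence $\|Av\|_{[n]}\lesssim\sqrt n$ on every such $V$.

Now take any unit $v$ and sort its subcarriers by decreasing $\|v_w\|$. The part with ranks $q,\dots,2q-1$ belongs to one of the sets $V$. Summing the at most $1+\log_2W$ parts proves (E2).

*(E3).* The first bound follows from $\mathbb E|S_\delta|\lesssim\delta m$. For the others, use the Gaussian regression
$$
a_i=\xi_iq_i+a_i',\qquad q_i=\Sigma_ie/\operatorname{Var}\xi_i . \tag{14}
$$
Here $\|q_i\|\lesssim1$ and $\mathbb E\|a_i'\|^2\lesssim n$. The vector $a_i'$ is centered and independent of $(\xi_i,y_i)$.

Put $\alpha=q_i^\top v$. Then $a_i'^\top v=a_i^\top(v-\alpha e)$ has variance at least $\nu d_t^2$. Hence
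$$
\mathbb E\big[\mathbf 1\{i\in S_\delta\}(a_i^\top v)^2\big]
\gtrsim\delta\operatorname{Var}(a_i'^\top v)+\delta^3\alpha^2
\gtrsim\delta d_t^2+\delta^3\operatorname{Var}(a_i^\top v).
$$
Since $\operatorname{Var}(a_i^\top v)\ge\nu\|\Pi_tv\|^2$, summing over $i$ and applying Lemma 1 gives a total $\gtrsim\delta m|v|_\delta^2$.

For $i\in S_\delta$ we have
$$
|a_i^\top v|\le|a_i^\top v_\perp|+\delta|\langle e,v\rangle| . \tag{15}
$$
So antenna $r$ contributes at most $2(\|A_r\|^2+2W)|v|_\delta^2$. Discard its contribution when $\|A_r\|^2>T$. By (13), this lowers the total mean by at most $2m^{-2}|v|_\delta^2$.

In coordinates where $|\cdot|_\delta$ is Euclidean, the remaining contributions are independent positive semidefinite matrices. They satisfy the matrix Chernoff hypotheses with $L\lesssim n$ and $\mu\gtrsim\delta m$. This proves the second bound once $c_1$ is large.

Finally, let $Y=\sum_{i\in S_\delta}y_ia_i$. By (14), $\|\mathbb EY\|\lesssim\delta^2m$. Let $n_r\le 2W$ count the rows of antenna $r$ in $S_\delta$. Independence across antennas and (13) give
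$$
\mathbb E\|Y-\mathbb EY\|^2\le\sum_r\mathbb E\big[\|A_r\|^2n_r\big]\le T\,\mathbb E|S_\delta|+m^{-2}\lesssim\delta mn .
$$
Markov's inequality gives the third bound.

*(E4).* Given $\xi_i$, the probability that $y_i\neq\operatorname{sgn}\xi_i$ is $\Phi(-\beta|\xi_i|)$. This is at most $\Phi(-|\xi_i|/p_j)$, because $\beta p_j\ge1$. Thus
$$
\mathbb E\,\ell(y_i\xi_i/p_j)\lesssim p_j\int_0^\infty\big(\ell(z)+\Phi(-z)\ell(-z)\big)\,dz\lesssim p_j .
$$
Sum over $i$ and use Markov's inequality.

*(E5).* We have $\sigma\nabla f(\theta^\circ)=-\sum_i\zeta_ia_i$ with $\zeta_i=y_i\psi(y_i\beta\xi_i)$. Given $A$, the $\zeta_i$ are independent and centered, with variance $\mathcal I(\beta\xi_i)$, where
$$
\mathcal I(z)=\frac{\phi(z)^2}{\Phi(z)\Phi(-z)} .
$$
The squared norm of $a_i$ dual to $|\cdot|_\delta$ is at most $\|a_i\|^2+\beta^2\xi_i^2$. By (14), its mean given $\xi_i$ is $\lesssim n+\beta^2\xi_i^2$.

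Since $\int(1+z^2)\mathcal I(z)\,dz<\infty$, the expected squared dual norm of $\sum_i\zeta_ia_i$ is $\lesssim\delta mn$. Markov's inequality finishes the proof. ∎

### B.3 The Sublevel Sets

**Lemma 3.** *On the event of Lemma 2, there is an absolute $c_2$ such that, for $n/m\le p\le\omega^{-c_2}$,*
$$
f(\theta)\le pm\quad\Longrightarrow\quad\sigma+\|\theta_\perp\|\lesssim p\|\theta\| . \tag{16}
$$
*Moreover, $\kappa(pm)\lesssim p$ for every $p\ge n/m$.*

*Proof.* *Step 1: every direction orthogonal to $e$ meets many violated signs.* Let $v\perp e$ be a unit vector and put $w_i=y_ia_i^\top v$. Let $\delta$ be a power of two in $[\omega^{c_3}n/m,\omega^{-c_3}]$, where $c_3\ge c_1$ is a large absolute constant. By (E3) and (E2),
$$
\delta m\lesssim\sum_{S_\delta}w_i^2\lesssim n+\sum_{S_\delta}|w_i| .
$$
For large $c_3$, this gives $\sum_{S_\delta}|w_i|\gtrsim\delta m$. The last bound in (E3) then gives $|\sum_{S_\delta}w_i|\le\frac12\sum_{S_\delta}|w_i|$. So the negative $w_i$ have total magnitude $\gtrsim\delta m$.

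Since $|S_\delta|\lesssim\delta m$, there is $\gamma\gtrsim1$ for which the set $Z=\{i\in S_\delta:w_i\le-\gamma\}$ satisfies $\sum_Z|w_i|\gtrsim\delta m$. By (E2), this sum is $\lesssim n+|Z|$. None of these hidden exponents depends on $c_3$, so for large $c_3$ we obtain
$$
|Z|\gtrsim\delta m .
$$

*Step 2: proof of (16).* Take $v=\theta_\perp/\|\theta_\perp\|$, or any unit $v\perp e$ if $\theta_\perp=0$. Choose a power of two $\delta\lesssim p$ that is large enough to ensure $\delta\ge\omega^{c_3}p$ and $\ell(1)|Z|>pm$. It satisfies $\delta\le\omega^{-c_3}$ if $c_2$ is large. For $i\in Z$,
$$
b_i^\top\theta\le\big(\delta\|\theta\|-\gamma\|\theta_\perp\|\big)/\sigma .
$$
If the right side were at most $1$, then $f(\theta)\ge\ell(1)|Z|>pm$. Hence $\sigma+\gamma\|\theta_\perp\|<\delta\|\theta\|$, which is (16).

*Step 3: a scalar inequality.* For all real $z$,
$$
(1+z^2)\,\ell''(z)\lesssim\ell(z)+1/m . \tag{17}
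$$
For $z\le0$, use $\ell''\le1$ and $\ell(z)\ge\log2+z^2/2$. For $0\le z\le1$, use $\ell(z)\ge\ell(1)$.

For $z\ge1$ we have $\ell''(z)\le4z\phi(z)$ and $\ell(z)\ge1-\Phi(z)\ge\phi(z)/(2z)$. Therefore
$$
(1+z^2)\ell''(z)\le8z^3\phi(z)\le16z^4\ell(z).
$$
The last bound suffices when $z^2\le4\log m$. Otherwise $8z^3\phi(z)\le Ce^{-z^2/4}\le C/m$.

*Step 4: the bound on $\kappa$.* If $p>\omega^{-c_2}$, then $\kappa\le1\lesssim p$. Otherwise let $f(\theta)\le pm$, and put $z_i=b_i^\top\theta$. By (17),
$$
\sum_i(1+z_i^2)\ell''(z_i)\lesssim pm .
$$
By (E2) and (E1),
$$
\sigma^2v^\top\nabla^2f(\theta)v=\sum_i\ell''(z_i)(a_i^\top v)^2\lesssim(n+pm)\|v\|^2\lesssim p\,\sigma^2\|Bv\|^2 .
$$
By (16) and (E1),
$$
\|B\theta\|^2\gtrsim m/p^2 . \tag{18}
$$
Hence
$$
\theta^\top\nabla^2f(\theta)\theta=\sum_iz_i^2\ell''(z_i)\lesssim pm\lesssim p^3\|B\theta\|^2 .
$$

Finally, $\operatorname{dist}(e,\mathbb R\theta)=\|\theta_\perp\|/\|\theta\|\lesssim p$. So every $v$ satisfies
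$$
\operatorname{dist}(v,\mathbb R\theta)\lesssim\|v_\perp\|+p|\langle e,v\rangle| . \tag{19}
$$
Take $v=\theta'$ with $f(\theta')\le pm$. Then (16) and (E1) give the third condition in (3). ∎

## C Proof of Proposition 2

We work on the event of Lemma 2.

### C.1 Part (a)

Write $F_j=F+\frac12p_j^3\|B\cdot\|^2$. By (4), $u^j$ lies on the segment $[0,\theta^\circ]$ for $j\le J$. So A3 gives $h(u^j)\le2n\le2p_jm$. Together with (E1) and (E4), this gives a number $\Gamma$ with $1\le\Gamma\lesssim1$ and
$$
F_j(u^j)\le\Gamma p_jm\qquad(0\le j\le J). \tag{20}
$$

We prove by induction that
$$
F_j(x^j)\le2\Gamma p_jm\qquad(0\le j\le J). \tag{21}
$$
For $j=0$, the left side is $m\log2$.

Suppose (21) holds at $j-1$. Then $F_j(x^{j-1})\le4\Gamma p_jm$. The extra penalty therefore bounds both $\|Bx^{j-1}\|^2$ and $\|Bu^j\|^2$ by $8\Gamma m/p_j^2$. Apply Proposition 1(b) to $F_j$ with $s=64\Gamma p_jm$ and $u=u^j$. Lemma 3 gives $\bar\rho\lesssim p_j$, so
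$$
F_j(x^j)-F_j(u^j)\lesssim p_j^3\cdot\frac m{p_j^2}\cdot\frac1{K^2}=\frac{p_jm}{K^2}.
$$
For large $c$, the condition $K\ge\omega^c$ makes the left side at most $\Gamma p_jm$. With (20), this proves (21).

In particular, $F(x^J)\le2\Gamma p_Jm$ and $\|Bx^J\|^2\lesssim m/p_J^2$. Later rounds do not increase $F$. Proposition 1(b) therefore applies to each of them with $s=32\Gamma p_Jm$ and $\bar\rho\lesssim p_J$.

For large $c$ we have $32\Gamma p_J\le\omega^{-c_2}$. Since $f(\theta^\star)\le F^\star\le s$, (18) gives
$$
\|B\theta^\star\|^2\gtrsim m/p_J^2\gtrsim\|Bx^J\|^2 .
$$
Taking $u=\theta^\star$ yields $F(x^{J+1})-F^\star\lesssim p_J^3\|B\theta^\star\|^2/K^2$. Part (a) follows from (4).

### C.2 Part (b)

Put $\delta=1/\beta$ and $\|v\|_\circ=|v|_\delta/\sigma$. The additional hypothesis gives $\delta m\ge\omega^cn$ and $\delta\le p_J\le8\delta$.

*Step 1: curvature near the transmitted vector.* By (E2), we can choose $r\le1/2$ with $r\gtrsim1$ so that the following holds. Whenever $\|\theta-\theta^\circ\|_\circ\le2r$, at most $n$ rows have $|a_i^\top\theta_\perp|>\sigma$.

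Such a $\theta$ also has $|\langle e,\theta\rangle|\le2\sigma/\delta$. By (15), all but at most $n$ rows of $S_\delta$ then satisfy $|b_i^\top\theta|\le3$. On these rows, $\ell''$ is bounded below by a positive absolute constant.

By (15) and (E2), the exceptional rows contribute $\lesssim n|v|_\delta^2$ to $\sum_{S_\delta}(a_i^\top v)^2$. For large $c$, (E3) now gives
$$
v^\top\nabla^2f(\theta)v\gtrsim\delta m\|v\|_\circ^2\qquad\text{whenever }\|\theta-\theta^\circ\|_\circ\le2r . \tag{22}
$$

*Step 2: location of the minimizer.* On the sphere $\|\theta-\theta^\circ\|_\circ=r$, (22) and (E5) give, for an absolute $C$,
$$
f(\theta)-f(\theta^\circ)\ge\omega^{-C}\delta m-\omega^C\sqrt{\delta mn}.
$$
This exceeds $2n$ for large $c$. By convexity, $f(\theta)>f(\theta^\circ)+2n$ also holds outside the sphere. But A3 gives $f(\theta^\star)\le F(\theta^\circ)\le f(\theta^\circ)+2n$. Hence $\|\theta^\star-\theta^\circ\|_\circ<r$.

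*Step 3: quadratic growth.* For $\|\theta-\theta^\star\|_\circ\le r$, the inclusion $-\nabla f(\theta^\star)\in\partial h(\theta^\star)$ and (22) give
$$
F(\theta)-F^\star\gtrsim\delta m\|\theta-\theta^\star\|_\circ^2 . \tag{23}
$$
At larger distances, convexity gives $F(\theta)-F^\star\gtrsim\delta m\|\theta-\theta^\star\|_\circ$.

For $j\ge J$ we have $F(x^j)\lesssim\delta m$, so $\|x^j-\theta^\star\|_\circ\lesssim1$. Thus (23) holds at every $x^j$ with $j\ge J$, with a hidden exponent independent of $j$.

*Step 4: contraction.* Consider the round anchored at $x^j$, $j\ge J$. Its accepted value satisfies $\rho\lesssim\delta$. By (19), (E1) and $\delta\|v\|\le|v|_\delta$,
$$
\|v\|_\rho^2\le\rho\operatorname{dist}(Bv,\mathbb RBx^j)^2+\rho^3\|Bv\|^2\lesssim\delta m\|v\|_\circ^2 .
$$
Proposition 1(a) and (23) give
$$
F(x^{j+1})-F^\star\lesssim\frac{F(x^j)-F^\star}{K^2}.
$$
For large $c$, the contraction factor is at most $1/K$.

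Finally, $F_j(x^j)$ is nonincreasing for $j\le J$. So $F(x^J)-F^\star\le F_0(0)\le m$, and part (b) follows. ∎

## D Proof of Proposition 3

Let $\tau=k$ for EM and $\tau=k^2$ for AEM. For every $u\in\operatorname{dom}h$,
$$
\|B(\theta^k-u)\|^2\le\|Bu\|^2+2\tau F(u). \tag{24}
$$
For EM, sum (6) with $\rho=1$, $w=u$ and $\vartheta^k=\theta^k$, and use $F\ge0$. For AEM, (8) with $F\ge0$ and $t_{k-1}\le k$ gives the same bound for each of $z^1,\dots,z^k$. It therefore holds for their convex combination $\theta^k$.

By (21), the hypothesis implies $f(\theta^k)\le3\Gamma p_Jm$. So (18) gives $\|B\theta^k\|^2\gtrsim m/p_J^2$, and in particular $k\ge1$.

If $\tau\ge p_J^{-3}$, there is nothing to prove. Otherwise choose $0\le j\le J$ with $p_j\le\tau^{-1/3}<2p_j$, and take $u=u^j$ in (24). By (20),
$$
\frac m{p_J^2}\lesssim\|B\theta^k\|^2\lesssim\frac m{p_j^2}+\tau p_jm\lesssim m\tau^{2/3}.
$$
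Hence $\tau\gtrsim p_J^{-3}$, which gives both bounds. ∎

## References

[1] M. Shao, W.-K. Ma, J. Liu and Z. Huang, "Accelerated and deep expectation maximization for one-bit MIMO-OFDM detection," arXiv:2210.03888, 2022.

[2] D. Plabst, J. Munir, A. Mezghani and J. A. Nossek, "Efficient non-linear equalization for 1-bit quantized cyclic prefix-free massive MIMO systems," *Proc. ISWCS*, 2018.

[3] S. H. Mirfarshbafan, M. Shabany, S. A. Nezamalhosseini and C. Studer, "Algorithm and VLSI design for 1-bit data detection in massive MIMO-OFDM," *IEEE Open J. Circuits Syst.*, 2020.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[5] U. Jang, S. Das Gupta and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704.

[6] C. Liu, D. B. Rubin and Y. N. Wu, "Parameter expansion to accelerate EM: The PX-EM algorithm," *Biometrika*, 1998.

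[7] N. C. Henderson and Z. Ouyang, "Parameter-expanded ECME algorithms for logistic and penalized logistic regression," arXiv:2304.03904.

[8] M. A. Erdogdu, "Newton-Stein method: An optimization method for GLMs via Stein's lemma," arXiv:1511.08895.

[9] F. Kuchelmeister and S. van de Geer, "Finite sample rates for logistic regression with small noise or few samples," *Sankhya A*, 2024.

[10] H. Chardon, M. Lerasle and J. Mourtada, "Finite-sample performance of the maximum likelihood estimator in logistic regression," arXiv:2411.02137.

[11] J. Chen and A. Mazumdar, "Finite-sample performance of gradient descent in logistic regression with Gaussian design," arXiv:2606.21683.

[12] N. Matsumoto and A. Mazumdar, "Learning sparse generalized linear models with binary outcomes via iterative hard thresholding," *Proc. COLT*, 2025.

[13] M. Chak, Z. F. Rico and G. Zanella, "Strong log-concavity in probit regression," arXiv:2605.31218.

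[14] K. Axiotis and M. Sviridenko, "Gradient descent converges linearly for logistic regression on separable data," arXiv:2306.14381.

[15] H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," *Proc. NeurIPS*, 2023.

[16] A. Lobanov, "A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness," arXiv:2608.04884.

[17] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, 1953.

[18] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[19] S. Becker and J. Fadili, "A quasi-Newton proximal splitting method," *Proc. NeurIPS*, 2012.

[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
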